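\documentclass[12pt,a4paper,leqno]{article}
\usepackage{latexsym,amsmath,amssymb,times}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nr}[1]{\langle #1\rangle}

\begin{document}
\begin{center}
{\Large\bf Asymptotic normality of flexible seasonal estimates\\[4pt]
for almost every period\\[4pt]
with regular stationary error terms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the flexible seasonal model with a known real period. The seasonal effect is estimated at an interior time by local linear fits of $q$ harmonics, where $q$ lies between $(nh)^a$ and $(nh)^{1-a}$ for some $a>0$. We show that for almost every period no rate of dependence is needed. If the high harmonics are clipped, the estimate converges at the rate for independent errors under every strictly stationary error sequence with finite variance. If the errors are also ergodic and regular, it is asymptotically normal with the variance for independent errors. The same limit holds without clipping when the spectral density belongs to $L\log L$, and the logarithm cannot be weakened. For integer periods $d\to\infty$ with $nh=d^\gamma$, and regular, totally ergodic errors with spectral density in $L^p$, $p>1$, the usual local linear estimate has its independent-error limit along a set of periods of density one if $\gamma<\min(p-1,1)$. This exponent is sharp.
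\end{abstract}
{\bf Keywords:} Flexible seasonal model; Local linear estimate; Regular sequence; Weak dependence; Long memory; Large sieve\\
{\bf JEL classification:} C13; C14; C22

\section{Introduction and previous research}

A series with $d$ seasons, observed over $n$ cycles, follows the flexible seasonal model if
\begin{equation}
y_{ij}=\alpha(i/n)+\beta_j(i/n)+e_{ij},\qquad \sum_{j=1}^d\beta_j=0, \label{int}
\end{equation}
with a smooth trend $\alpha$ and smooth seasonal effects $\beta_j$. A period need not be a whole number of sampling intervals, as weekly data with an annual cycle show. If we number the observations consecutively and write $\omega\in(0,1)$ for the reciprocal of the period, the corresponding model is
\begin{equation}
y_s=\alpha(s/n)+\beta(s/n,s\omega)+e_s,\qquad s=1,\dots,n. \label{real}
\end{equation}
Here $\beta(t,\cdot)$ has period one and mean zero, so that
\begin{equation}
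\beta(t,x)=\sum_{k\ne0}b_k(t)\exp(2\pi\mathrm{i}kx),\qquad b_{-k}=\overline{b_k}.
\end{equation}
Cai and Chen \cite{cai} proved asymptotic normality of the local linear estimates in \eqref{int} for $\alpha$-mixing errors. Kim and Pak \cite{kim} considered errors with $2+\zeta$ moments which are $\kappa$- or $\lambda$-weakly dependent, with polynomial decay exponents above $2+1/\zeta$ and $4+2/\zeta$ respectively. These are the exponents of the invariance principles in \cite{dw}. Evolving seasonal patterns with real periods were studied in \cite{ccw,gh}.\\

\noindent\textbf{Rates of dependence and the problem}

The passage from mixing to weak dependence raises the question of how much independence a seasonal estimate needs at all. At a prescribed period some quantitative condition is unavoidable, because a pole of the spectral density at a seasonal frequency changes even the rate of convergence. We show that this obstruction concerns only a null set of periods.

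Let the number $q$ of fitted harmonics lie between two powers of $nh$, as in assumption $A2$ below, and let the errors be strictly stationary with finite variance. For almost every $\omega$ we prove the following.
\begin{itemize}
\item After its high harmonics are clipped, the local linear estimate of $\beta(t,x)$ converges at the rate for independent errors. Nothing more is assumed about the errors (Theorem~\ref{rate}).
\item If the errors are ergodic and regular, the clipped estimate has the same normal limit as for independent errors. It can be studentized by the ordinary residual variance (Theorem~\ref{clt}). Regularity holds for all strongly mixing sequences and all functions of i.i.d.\ sequences, however long their memory. The theorem also covers the weakly dependent errors of \cite{kim}.
\item For these errors clipping is unnecessary if the spectral density $f$ satisfies $\int f\log(2+f)<\infty$. No function of smaller order can replace the logarithm (Theorems~\ref{clt} and~\ref{sharp}).
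\end{itemize}
Theorem~\ref{integer} gives a counterpart, with a sharp exponent, for model \eqref{int} and the estimate of \cite{cai,kim}. There almost every period is replaced by a set of large integer periods of density one.

The closest earlier result is due to Peligrad and Wu \cite{pw}: the Fourier transform of an ergodic regular sequence is asymptotically normal at almost every frequency. Extensions appear in \cite{bj,ch,cc}. The frequency is fixed in these theorems, and the limiting variance is the spectral density at that frequency. A nonparametric seasonal estimate uses a growing family of frequencies $\omega,2\omega,\dots,q\omega$, all determined by one number, and its variance resembles $q^{-1}\sum_{k\le q}f(k\omega)$. Khinchin conjectured that such averages tend to $\int f$ for almost every $\omega$ when $f$ is an indicator function, and Marstrand \cite{mar} disproved this. So the results for a fixed frequency do not settle our problem.

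It is also known that local smoothing can hide dependence, an effect called whitening by windowing \cite{hart}. For regression with a random design and long memory errors see \cite{cm,yang}. In \eqref{real} the design is deterministic.

Our proof rests on two estimates. Lemma~\ref{arith} controls the Khinchin averages after smoothing at a polynomial scale. Lemma~\ref{sieve}, a Hilbert space form of the dual large sieve, shows that distinct harmonics remain almost orthogonal after a nonlinear transformation. The approximation of regular sequences by martingales follows \cite{pw,cc}, and the clipping function is that of Huber \cite{hub}.

\section{Main results and proof of theorems}

Let $\T=\mathbb R/\mathbb Z$, let $\chi(u)=\exp(2\pi\mathrm iu)$, and let $\nr u$ be the distance from $u$ to $\mathbb Z$. The $L^2$ norm of a random variable is $\|\cdot\|$, and the norm of $L^p(\T)$ is $\|\cdot\|_p$. For a finitely supported sequence put $a^\vee(\theta)=\sum_sa_s\chi(s\theta)$.

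We write the errors as $e_s=U^se_0$, where $Ug=g\circ T$ and $T$ is invertible and preserves the probability. Every square integrable $g$ has a spectral measure $F_g$ on $\T$, with
\begin{equation}
\Big\|\sum_sa_sU^sg\Big\|^2=\int|a^\vee|^2\dd F_g,\qquad F_g(\T)=\|g\|^2. \label{spec}
\end{equation}
It is symmetric for real $g$, and $F_{g+g'}\le2F_g+2F_{g'}$.

Put $m=nh$, $u_s=(s-nt)/m$ and $S_l=m^{-1}\sum_{s=1}^nu_s^lK(u_s)$. The local linear weights at $t$ are
\[
W_s=\frac{K(u_s)(S_2-S_1u_s)}{m(S_0S_2-S_1^2)},\qquad 1\le s\le n,
\]
and $W_s=0$ for other $s$. With $b_0=\alpha$, the linear estimates in model \eqref{real} are
\begin{equation}
\hat b_k(t)=\sum_sW_s\chi(-ks\omega)y_s,\qquad \hat\beta(t,x)=\sum_{0<|k|\le q}\hat b_k(t)\chi(kx).
\end{equation}
Let $q_0=q/\log^4q$. Put $\psi_k(z)=z$ for $|k|\le q_0$, and $\psi_k(z)=z\min(1,q^{1/4}/|z|)$ for $|k|>q_0$. The clipped estimate is
\begin{equation}
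\tilde\beta(t,x)=m^{-1/2}\sum_{0<|k|\le q}\psi_k\big(\sqrt m\,\hat b_k(t)\big)\chi(kx).
\end{equation}
Finally, let $\mu_2=\int u^2K(u)\dd u$, $v_0=\int K^2(u)\dd u$ and $B_n=\frac12h^2\mu_2\,\partial_t^2\beta(t,x)$.\\

\noindent\textbf{Assumptions:}

$A1$. The kernel $K$ is a symmetric Lipschitz probability density on $\mathbb R$ which vanishes outside $[-1,1]$. We have $t\in(0,1)$, $h\to0$ and $m\to\infty$. The errors are strictly stationary, $\E e_0=0$ and $0<\sigma^2=\E e_0^2<\infty$.

$A2$. The $b_k$ belong to $C^2[0,1]$, and $|b_k|+|b_k'|+|b_k''|\le C(1+|k|)^{-\varrho}$ for some $\varrho>2$. For some $a>0$,
\begin{equation}
m^a\le q\le m^{1-a}. \label{band}
\end{equation}
Moreover $h^2=O(\sqrt{q/m})$ and $q^{1-\varrho}=o(\sqrt{q/m})$.

$A3$. The map $T$ is ergodic and the errors are regular. That is, there is an increasing filtration $\mathcal F_s=T^{-s}\mathcal F_0$ such that $e_0$ is $\mathcal F_\infty$-measurable and $\E(e_0\mid\mathcal F_{-\infty})=0$.

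$\bar A3$. The errors are $\lambda$-weakly dependent with $\lambda(r)=C(1+r)^{-\lambda}$ for some $\lambda>2$. That is, let $G$ and $H$ be functions of $u$ and $v$ errors, bounded by one, and suppose the times in $H$ exceed those in $G$ by at least $r$. Then, with Lipschitz constants taken in the $\ell^1$ distance,
\[
|\mathrm{Cov}(G,H)|\le(u\,\mathrm{Lip}\,G+v\,\mathrm{Lip}\,H+uv\,\mathrm{Lip}\,G\,\mathrm{Lip}\,H)\lambda(r).
\]

For $\varrho>3$, assumption $A2$ allows $h\sim n^{-1/6}$ and $q\sim n^{1/6}$. Assumption $A3$ holds, with all powers of $T$ ergodic, for strongly mixing sequences and for one- or two-sided functions of an i.i.d.\ sequence. The latter include all Gaussian sequences with a spectral density. Assumption $\bar A3$ also covers $\kappa$-weak dependence, where only the last term of the bound is present. Thus it contains both classes of errors in \cite{kim}.

We record some elementary facts. Under $A1$, Riemann sums give $W_s=m^{-1}K(u_s)(c_n+c_n'u_s)$ with $c_n\to1$ and $c_n'\to0$. Hence $W$ is supported by $|s-nt|\le m$, and
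\begin{equation}
\begin{gathered}
|W_s|\le C/m,\qquad|W_{s+1}-W_s|\le C/m^2,\qquad m\sum W_s^2\to v_0,\\
\sum W_s=1,\qquad\sum|W_s|\to1,\qquad\sum W_su_s=0,\qquad\sum W_su_s^2\to\mu_2,
\end{gathered}\label{W}
\end{equation}
uniformly for $t$ in compact subsets of $(0,1)$. For real $m\ge1$ the Poisson kernel satisfies
\begin{equation}
P_m(\theta)=\sum_{r\in\mathbb Z}\exp(-|r|/m)\chi(r\theta)\asymp\frac m{(1+m\nr\theta)^2}, \label{poi}
\end{equation}
with absolute constants. Summation by parts gives $|a^\vee(\theta)|\le\sum|a_{s+1}-a_s|/(4\nr\theta)$. Therefore
\begin{equation}
|W^\vee(\theta)|+m|(W^2)^\vee(\theta)|\le\frac C{1+m\nr\theta},\qquad m|W^\vee|^2\le CP_m. \label{FW}
\end{equation}

Say that $\omega$ satisfies $D(\theta)$ if
\[
\inf_j\,(|j|+1)\log^2(|j|+2)\,\nr{\theta-j\omega}>0.
\]
Here and in \eqref{dio} the integer $j=0$ is omitted when $\theta=0$. For each $\theta$ this holds for almost every $\omega$, by the Borel--Cantelli lemma. Under $D(0)$ the points $j\omega$, $|j|\le J$, are $c/(J\log^2J)$-separated for $J\ge2$. Ordering them by their distance from $\theta$, we obtain under $D(0)$ and $D(\theta)$
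\begin{equation}
\sum_{|j|\le J}\nr{\theta-j\omega}^{-1}\le C_{\omega,\theta}\,J\log^3J. \label{dio}
\end{equation}

For real square integrable $g$ define
\begin{gather*}
\xi_k(g)=\sqrt m\sum_sW_s\chi(-ks\omega)U^sg,\\
L_n(g)=\frac1{\sqrt{2q}}\sum_{0<|k|\le q}\chi(kx)\xi_k(g),\qquad
\tilde L_n(g)=\frac1{\sqrt{2q}}\sum_{0<|k|\le q}\chi(kx)\psi_k(\xi_k(g)).
\end{gather*}
By \eqref{spec} and \eqref{FW}, with a constant depending only on $K$,
\begin{equation}
\|\xi_k(g)\|^2\le C_K\,(F_g*P_m)(|k|\omega). \label{xi}
\end{equation}

\noindent\textbf{Main results:}

\begin{lem}\label{arith}
Let $F$ be a finite measure on $\T$ and let $f_m=F*P_m$. For almost every $\omega$ and every $A>1$, as $q\to\infty$ and uniformly in $q\le m\le q^A$,
\begin{itemize}
\item[\rm(a)] $\sum_{k=1}^qf_m(k\omega)=O(q\log^3q)$;
\item[\rm(b)] $q^{-1}\sum_{k=1}^q\min\{f_m(k\omega),\sqrt q\}\le C_0F(\T)+o(1)$;
\item[\rm(c)] $q^{-1}\sum_{k=1}^qf_m(k\omega)\le C_0F(\T)+o(1)$, provided that $F$ has a density $f$ with $\int f\log(2+f)<\infty$.
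\end{itemize}
The constant $C_0$ is absolute.
\end{lem}
\emph{Proof}. It suffices to treat each integer $A$. By \eqref{poi}, we may round $q$ and $m$ up to powers of two, at the cost of an absolute factor and a larger $A$. For $q=2^i$ there are then $O(i)$ values of $m$.

The sum in (a) has integral $qF(\T)$ over $\omega$. It exceeds $qi^3$ on a set of measure $O(i^{-3})$, so (a) follows from the Borel--Cantelli lemma.

For $G\in L^2(\T)$ with Fourier coefficients $G_r$, put
\[
R_{q,m}G(\omega)=\frac1q\sum_{k=1}^q(G*P_m)(k\omega)-\int G.
\]
This function has mean zero. Its coefficient at $j\neq0$ is $q^{-1}\sum G_r\exp(-|r|/m)$, summed over $kr=j$ with $1\le k\le q$. The number $\tau(j)$ of divisors of $j$ is at most $C_\epsilon|j|^\epsilon$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}
\|R_{q,m}G\|_2^2\le\frac1{q^2}\sum_{k\le q}\sum_{r\ne0}\tau(kr)\exp(-2|r|/m)|G_r|^2\le C_\epsilon\frac{(qm)^\epsilon}q\|G\|_2^2. \label{div}
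\end{equation}
Suppose that for each dyadic pair $(q,m)$ we choose $G$ with $0\le G\le\sqrt q$ and $\int G\le F(\T)$. For small $\epsilon$, the right side of \eqref{div} is then $O(q^{-1/4})$. This is summable over the dyadic pairs, so $R_{q,m}G\to0$ almost everywhere.

For (b) take $G=\min(f_m,\sqrt q)$. By \eqref{poi}, $G(\theta')\ge cG(\theta)$ whenever $\nr{\theta-\theta'}\le1/m$. Hence $G\le C\,G*P_m$, and (b) follows.

For (c), the choice $G=f1_{\{f\le\sqrt q\}}$ handles the bounded part of $f$. It remains to treat $f^{(i)}=f1_{\{f>2^{i/2}\}}$. For $0\le l\le i$ put
\[
H_l(\omega)=\sum_{2^l\le k<2^{l+1}}f^{(i)}(k\omega),\qquad\|H_l\|_1=2^l\|f^{(i)}\|_1.
\]
Comparing Fourier coefficients shows that $(f^{(i)}*P_m)(k\omega)=(f^{(i)}(k\,\cdot)*P_{km})(\omega)$. Also $P_{km}\le CP_{2^lm}$ for $2^l\le k<2^{l+1}$. Thus, for all $m$ at once,
\[
\sum_{k\le q}(f^{(i)}*P_m)(k\omega)\le C\sum_{l\le i}H_l^*(\omega),
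\]
where $H_l^*$ is the Hardy--Littlewood maximal function. Fix $\eta>0$. By the weak $(1,1)$ inequality, $H_l^*\le\eta2^{(i+l)/2}$ for all $l\le i$ outside a set of measure at most
\[
C\eta^{-1}\|f^{(i)}\|_1\sum_{l\le i}2^{(l-i)/2}\le C\eta^{-1}\|f^{(i)}\|_1.
\]
Outside this set $\sum_lH_l^*\le C\eta q$. Finally $\sum_i\|f^{(i)}\|_1\le C\int f\log(2+f)<\infty$. Apply the Borel--Cantelli lemma, and let $\eta\to0$ along a sequence. $\Box$

\begin{lem}\label{sieve}
Assume $A1$, \eqref{band} and $D(0)$. Let $\phi_k,\phi_k':\mathbb C\to\mathbb C$ be $1$-Lipschitz maps which commute with rotations. They may depend on $n$. For fixed real square integrable $g,g'$ put $Z_k=\phi_k(\xi_k(g))-\phi_k'(\xi_k(g'))$. Then
\[
\Big\|\sum_{0<|k|\le q}\chi(kx)Z_k\Big\|\le\Big(\sum_{0<|k|\le q}\|Z_k\|^2\Big)^{1/2}+o(\sqrt q),
\]
uniformly in $x$ and for $t$ in compact subsets of $(0,1)$.
\end{lem}
\emph{Proof}. The points $k\omega$, $|k|\le q$, are $\delta$-separated with $\delta^{-1}=O(q\log^2q)=o(m)$. We first show that the $Z_k$ are approximate eigenvectors of $U$. We have
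\[
U\xi_k(g)-\chi(k\omega)\xi_k(g)=\chi(k\omega)\sqrt m\sum_s(W_{s-1}-W_s)\chi(-ks\omega)U^sg.
\]
The large sieve inequality \cite{mon} states that $\sum_k|a^\vee(\theta_k)|^2\le(N+\delta^{-1})\sum|a_s|^2$ if the $\theta_k$ are $\delta$-separated and $a$ is supported by $N$ consecutive integers. Apply it with $a_s=W_{s-1}-W_s$ and $\theta_k=\theta-k\omega$, and integrate against $F_g$. By \eqref{W},
\[
\sum_k\|U\xi_k(g)-\chi(k\omega)\xi_k(g)\|^2\le C\|g\|^2/m.
\]
The maps $\phi_k,\phi_k'$ commute with $U$ and with multiplication by $\chi(k\omega)$, and they are $1$-Lipschitz. Hence $Y_k=UZ_k-\chi(k\omega)Z_k$ satisfies $\sum_k\|Y_k\|^2=O(1/m)$.

Let $\Pi_k$ be the spectral projection of $U$ on the arc $\nr{\theta-k\omega}<\delta/2$. These arcs are disjoint, so
\[
\Big\|\sum_k\chi(kx)\Pi_kZ_k\Big\|^2\le\sum_k\|Z_k\|^2.
\]
Further, $Z_k-\Pi_kZ_k=R_kY_k$, where $R_k$ is the function of $U$ with symbol
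\[
r_k(\theta)=\frac{1\{\nr{\theta-k\omega}\ge\delta/2\}}{\chi(\theta)-\chi(k\omega)}.
\]
By separation, $\sum_k|r_k(\theta)|^2\le\frac18\sum_{j\ge0}\{(j+\frac12)\delta\}^{-2}\le\delta^{-2}$. Thus $\sum_k\|R_k^*V\|^2\le\delta^{-2}$ for every unit vector $V$. Duality and the Cauchy--Schwarz inequality give
\[
\Big\|\sum_k\chi(kx)R_kY_k\Big\|\le\delta^{-1}\Big(\sum_k\|Y_k\|^2\Big)^{1/2}=O\Big(\frac{q\log^2q}{\sqrt m}\Big)=o(\sqrt q).\qquad\Box
\]

\begin{lem}\label{cont}
Assume $A1$, \eqref{band} and $D(0)$. Let $g,g'$ be real and square integrable, and suppose that the conclusions of Lemma~\ref{arith} hold at $\omega$ for $F=F_{g-g'}$. Then, with the uniformity of Lemma~\ref{sieve},
\begin{itemize}
\item[\rm(a)] $\|L_n(g)-L_n(g')\|^2=O(\log^3q)$;
\item[\rm(b)] $\limsup\|\tilde L_n(g)-\tilde L_n(g')\|\le C_K\|g-g'\|$;
\item[\rm(c)] $\limsup\|L_n(g)-L_n(g')\|\le C_K\|g-g'\|$, if $F$ has a density in $L\log L$.
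\end{itemize}
\end{lem}
\emph{Proof}. For (a) and (c), use Lemma~\ref{sieve} with identity maps, then \eqref{xi} and Lemma~\ref{arith}(a),(c).

For (b) take $\phi_k=\phi_k'=\psi_k$. This map is either the identity or the projection on a disc centred at zero, so Lemma~\ref{sieve} applies. We have $\|Z_k\|^2\le C_Kf_m(|k|\omega)$ for all $k$, and also $\|Z_k\|^2\le4\sqrt q$ for $|k|>q_0$. By Lemma~\ref{arith}(a), applied with $\lceil q_0\rceil$ in place of $q$, the terms with $|k|\le q_0$ contribute $O(q_0\log^3q)=o(q)$ to $\sum\|Z_k\|^2$. Lemma~\ref{arith}(b) bounds the other terms. $\Box$\\

We now define bounded approximations of the errors. For an integer $B\ge1$ let $e^B=\max(-B,\min(e_0,B))$. Under $A3$ put
\[
g_B=\E(e^B\mid\mathcal F_B)-\E(e^B\mid\mathcal F_{-B-1})=\sum_{|l|\le B}U^lM_l,
\]
where $U^lM_l=\E(e^B\mid\mathcal F_l)-\E(e^B\mid\mathcal F_{l-1})$. Let $\nu_B$ be the sum of the spectral measures of the variables $M_l^2-\E M_l^2$. Under $\bar A3$ put $g_B=e^B-\E e^B$ and $\nu_B=0$.

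In both cases $\|g_B-e_0\|\to0$. The covariances of $(U^sg_B)$ are summable, so $F_{g_B}$ has a bounded density. By ergodicity $\nu_B(\{0\})=0$. If all powers of $T$ are ergodic, then $\nu_B$ has no rational atom.

\begin{lem}\label{approx}
Assume $A3$ or $\bar A3$, fix $B$, and put $X_s=U^sg_B$.

{\rm(a)} If at most $N$ of the numbers $a_s$ are nonzero, then $\E|\sum a_sX_s|^4\le CN^2\max|a_s|^4$.

{\rm(b)} Consider a sequence of finitely supported real weights $(w_s)$ such that, for some numbers $N\to\infty$,
\begin{itemize}
\item[\rm(i)] $\sum w_s^2\to v_0$, $\ \max|w_s|\le CN^{-1/2}$ and $\sum|w_s|^{3/2}\le CN^{1/4}$;
\item[\rm(ii)] $\sum_s|w_sw_{s+r}|\to0$ for every $r\ne0$;
\item[\rm(iii)] $\int|(w^2)^\vee|^2\dd\nu_B\to0$.
\end{itemize}
Then $\sum w_sX_s\to N(0,v_0\|g_B\|^2)$ in distribution.
\end{lem}
\emph{Proof}. Assume $A3$. For each $l$, the $U^uM_l$ are bounded martingale differences with respect to $(\mathcal F_u)$. So (a) follows from Burkholder's inequality. For (b) write
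\[
\sum_sw_sX_s=\sum_u\Delta_u,\qquad\Delta_u=\sum_{|l|\le B}w_{u-l}U^uM_l.
\]
The $\Delta_u$ are martingale differences bounded by $CN^{-1/2}$. By (ii), the products with different $l$ contribute $o(1)$ to $\sum\Delta_u^2$. By (i), (iii) and \eqref{spec}, $\sum_uw_{u-l}^2U^uM_l^2\to v_0\E M_l^2$ in $L^2$. Hence $\sum\Delta_u^2\to v_0\sum_l\E M_l^2=v_0\|g_B\|^2$ in probability. A martingale array whose differences tend uniformly to zero, and whose sum of squares tends in probability to a constant, is asymptotically normal with that variance \cite{mcl}. This proves (b).

Assume $\bar A3$. For (a) we use the argument of \cite{dl}. Number the times in the support increasingly. Take four of them in increasing order, with repetitions allowed, and let $r$ be the largest gap between consecutive ranks. Split the product of the four variables at this gap. Its expectation is at most $C\lambda(r)$ in absolute value, plus a product of two covariances if the gap is the middle one. Summation gives the bound
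\[
C\max|a_s|^4\Big\{N^2+N\sum_{r<N}(r+1)^2\lambda(r)\Big\}\le CN^2\max|a_s|^4.
\]

For (b) we use Bernstein's blocks. Since the spectral density is bounded, $\|\sum a_sX_s\|^2\le C\sum|a_s|^2$. Fix $\eta>0$ and discard the weights with $|w_s|\le\eta N^{-1/2}$. By (i), their squares sum to at most $C\sqrt\eta$, and at most $C_\eta N$ times remain. Divide these into $R=\lfloor\log N\rfloor$ consecutive groups of size at most $C_\eta N/R+1$. Discard the first $\lfloor N/R^2\rfloor$ times of each group, or the whole group if it is smaller. This removes $O(1/R)$ from $\sum w_s^2$.

Let $V_1,\dots,V_R$ be the remaining weighted group sums. Apply $\bar A3$ successively to the real and imaginary parts of exponentials. For fixed $z$ this gives
\[
\Big|\E\exp\Big(\mathrm iz\sum V_l\Big)-\prod\E\exp(\mathrm izV_l)\Big|\le C_{\eta,z}RN\lambda(\lfloor N/R^2\rfloor)\to0.
\]
By (a), $\sum\E V_l^4=O(1/R)$. By (ii) and the summability of the covariances, $\sum\E V_l^2=v_0\|g_B\|^2+O(\sqrt\eta)+o(1)$. Apply Lyapunov's theorem to independent copies of the $V_l$, along subsequences on which this sum converges. Letting $\eta\to0$ proves (b). $\Box$

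\begin{thr}\label{rate}
Let the errors be any strictly stationary centred sequence with finite variance. There is a set of $\omega$ of full measure, depending only on their spectral measure, on which $A1$ and $A2$ imply
\[
\tilde\beta(t,x)-\beta(t,x)=O_p\big(\sqrt{q/(nh)}\big)\qquad\text{for every }x.
\]
\end{thr}
\emph{Proof}. Take $\omega$ which satisfies $D(0)$ and the conclusions of Lemma~\ref{arith} for $F_{e_0}$. Write $\xi_k=\xi_k(e_0)$. By \eqref{real},
\[
\hat b_k(t)=m^{-1/2}\xi_k+\bar b_k+\Lambda_k,
\]
where
\[
\bar b_k=\sum_sW_sb_k(s/n),\qquad\Lambda_k=\sum_{l\ne k}\sum_sW_sb_l(s/n)\chi((l-k)s\omega).
\]
The total variation of $s\mapsto W_sb_l(s/n)$ is at most $C(1+|l|)^{-\varrho}/m$. Summation by parts, \eqref{dio} and $\varrho>2$ give
\begin{equation}
\sum_{|k|\le q}|\Lambda_k|\le\frac Cm\sum_l\frac{(q+|l|)\log^3(q+|l|)}{(1+|l|)^{\varrho}}\le\frac{Cq\log^3q}m=o(\sqrt{q/m}). \label{leak}
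\end{equation}
By \eqref{W}, Taylor's formula and $A2$,
\[
\sum_{0<|k|\le q}\bar b_k\chi(kx)=\sum_sW_s\beta(s/n,x)+O(q^{1-\varrho})=\beta(t,x)+B_n+o(\sqrt{q/m}).
\]
Consequently
\begin{equation}
\sqrt{m/(2q)}\,\{\hat\beta(t,x)-\beta(t,x)-B_n\}=L_n(e_0)+o(1). \label{lin}
\end{equation}

In the clipped estimate the $\Lambda_k$ can again be dropped, by \eqref{leak} and the Lipschitz property of $\psi_k$. Put $a_k=\sqrt m\,\bar b_k$. Assumption $A2$ gives $\sqrt m\,q^{-\varrho}=o(q^{-1/2})$. So for large $n$ and $|k|>q_0$ we have $|a_k|\le C\sqrt m\,q_0^{-\varrho}\le q^{-1/4}$, and therefore
\[
|\psi_k(\xi_k+a_k)-\psi_k(\xi_k)-a_k|\le2q^{-1/4}1\{|\xi_k|>q^{1/4}/2\}\le8q^{-3/4}|\xi_k|^2.
\]
The left side vanishes for $|k|\le q_0$. By \eqref{xi} and Lemma~\ref{arith}(a), its expected sum over $k$ is $O(q^{1/4}\log^3q)=o(\sqrt q)$. Hence
\begin{equation}
\sqrt{m/(2q)}\,\{\tilde\beta(t,x)-\beta(t,x)-B_n\}=\tilde L_n(e_0)+o_p(1). \label{clip}
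\end{equation}
Lemma~\ref{cont}(b) with $g'=0$ gives $\limsup\|\tilde L_n(e_0)\|\le C_K\sigma$. Since $B_n=O(\sqrt{q/m})$, the theorem follows. $\Box$\\

Let $\hat\sigma^2$ be the average of the squared residuals $\{y_s-\hat b_0(s/n)-\hat\beta(s/n,s\omega)\}^2$ over $n/4\le s\le3n/4$.

\begin{thr}\label{clt}
Let the errors have finite variance and satisfy $A3$ or $\bar A3$. There is a set of $\omega$ of full measure, depending only on the errors, on which $A1$ and $A2$ imply the following for every $x$.
\begin{itemize}
\item[\rm(a)] In distribution,
\[
\sqrt{\frac{nh}{2q}}\Big\{\tilde\beta(t,x)-\beta(t,x)-\frac{h^2}2\mu_2\,\partial_t^2\beta(t,x)\Big\}\to N(0,v_0\sigma^2).
\]
\item[\rm(b)] If the errors have a spectral density $f$ with $\int f\log(2+f)<\infty$, the same holds for the linear estimate $\hat\beta(t,x)$.
\item[\rm(c)] $\hat\sigma^2\to\sigma^2$ in probability.
\end{itemize}
\end{thr}
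\emph{Proof}. We require that $\omega$ satisfy $D(0)$, and the conclusions of Lemma~\ref{arith} for $F_{e_0}$ and for every $F_{e_0-g_B}$. We also require that, for every $B$, it satisfy $D(\theta)$ for $\nu_B$-almost every $\theta$. By Fubini's theorem the last requirement excludes only a null set. None of these conditions involves $K$, $t$, $x$, the bandwidths or the functions $b_k$.

\emph{Step 1: the weights.} Let $D_q(u)=\sum_{0<|k|\le q}\chi(ku)$. Then $L_n(g)=\sum w_sU^sg$ with
\[
w_s=\sqrt{m/(2q)}\;W_s\,D_q(x-s\omega).
\]
We verify the conditions of Lemma~\ref{approx}(b) with $N=m/q$. Write $D_q^2(u)=\sum_{|j|\le2q}c_j\chi(ju)$, where $0\le c_j\le c_0=2q$. Then
\[
(w^2)^\vee(\theta)=\frac m{2q}\sum_{|j|\le2q}c_j\chi(jx)\,(W^2)^\vee(\theta-j\omega).
\]
At $\theta=0$, \eqref{FW} and \eqref{dio} give
\[
\sum w_s^2=m\sum W_s^2+O(m^{-1}q\log^3q)\to v_0.
\]
If $\theta\ne0$ and $D(\theta)$ holds, they give $(w^2)^\vee(\theta)=O(m^{-1}q\log^3q)\to0$. Since $|(w^2)^\vee|\le\sum w_s^2$ and $\nu_B(\{0\})=0$, dominated convergence proves (iii).

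The same expansion shows that $\sum_{|s-nt|\le m}D_q^2(y-s\omega)\le Cqm$, uniformly in $y$. Also $D_q(u)\ge q$ for $\nr u\le1/(6q)$. Hence any arc of length $1/q$ contains at most $CN$ of the points $s\omega$ with $|s-nt|\le m$. From $|D_q(u)|\le\min(2q,1/\nr u)$ we get
\[
|w_s|\le CN^{-1/2}(1+q\nr{x-s\omega})^{-1}.
\]
Summing over arcs gives $\sum|w_s|^{3/2}\le CN^{1/4}$, which completes (i).

For $r\ne0$, one of $\nr{x-s\omega}$ and $\nr{x-(s+r)\omega}$ is at least $\nr{r\omega}/2$. Therefore
\[
\sum_s|w_sw_{s+r}|\le C_r\sqrt{m/q}\,\Big(\sum W_s^2\Big)^{1/2}\Big(\sum w_s^2\Big)^{1/2}=O(q^{-1/2}),
\]
which is (ii). Thus $L_n(g_B)\to N(0,v_0\|g_B\|^2)$ for every $B$.

\emph{Step 2: proof of} (a). Lemma~\ref{approx}(a) gives $\E|\xi_k(g_B)|^4\le C_B$. Hence
\[
\|\psi_k(\xi_k(g_B))-\xi_k(g_B)\|^2\le C_Bq^{-1/2},
\]
and Lemma~\ref{sieve} yields $\|\tilde L_n(g_B)-L_n(g_B)\|\to0$. Together with Lemma~\ref{cont}(b), this gives
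\[
\limsup_n\|\tilde L_n(e_0)-L_n(g_B)\|\le C_K\|e_0-g_B\|.
\]
The right side tends to zero as $B\to\infty$, and $\|g_B\|\to\sigma$. So $\tilde L_n(e_0)\to N(0,v_0\sigma^2)$, and \eqref{clip} proves (a).

\emph{Step 3: proof of} (b). The measure $F_{e_0-g_B}$ has a density bounded by $2f+C_B$, which belongs to $L\log L$. By Lemma~\ref{cont}(c), $\limsup_n\|L_n(e_0)-L_n(g_B)\|\le C_K\|e_0-g_B\|$. We conclude as in Step 2, using \eqref{lin}.

\emph{Step 4: proof of} (c). The following bounds are uniform in $t\in[1/4,3/4]$ and in $x$. The biases of $\hat b_0(t)$ and $\hat\beta(t,x)$ tend to zero by \eqref{leak} and $A2$. Lemma~\ref{cont}(a) gives $\mathrm{Var}\,\hat\beta(t,x)=O(m^{-1}q\log^3q)\to0$. Since $F_{e_0}(\{0\})\le2\|e_0-g_B\|^2$ for every $B$, there is no atom at zero, and
\[
\mathrm{Var}\,\hat b_0(t)\le C\int(1+m\nr\theta)^{-2}\dd F_{e_0}\to0.
\]
So the residuals differ from the $e_s$ by $o(1)$ in $L^2$, uniformly in $s$. The average of the $e_s^2$ tends to $\sigma^2$ in $L^1$. Under $A3$ this is the ergodic theorem. Under $\bar A3$ it follows by truncation, because the covariances of the truncated squares tend to zero. $\Box$\\

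Ergodicity alone does not suffice for Theorem~\ref{clt}. Let $e_s=\cos2\pi(s\theta_0+V)$, with $\theta_0$ irrational and $V$ uniform. By \eqref{FW} and \eqref{dio}, for almost every $\omega$ we have $\sum_k|\xi_k(e_0)|=O(m^{-1/2}q\log^3q)=o(\sqrt q)$. Both limits are then degenerate.

The next theorem shows that the logarithm in Theorem~\ref{clt}(b) is exact. In particular, part (a) would be false without clipping.

\begin{thr}\label{sharp}
Let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\varphi(u)=o(\log u)$ as $u\to\infty$. Let $h=n^{-\eta}$ and $q=\lfloor m^\gamma\rfloor$, where $\eta,\gamma\in(0,1)$. There is a Gaussian error sequence satisfying $A3$, with a spectral density $f$ such that $\int f\varphi(f)<\infty$, for which the following holds. For almost every $\omega$, every $x$, and all $K$ and $t$ as in $A1$,
\[
\limsup_{n\to\infty}\frac{nh}q\,\mathrm{Var}\,\hat\beta(t,x)=\infty.
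\]
Thus the normalized linear estimate is not tight under any deterministic centring.
\end{thr}
\emph{Proof}. \emph{Step 1: a lower bound.} By \eqref{W}, for large $n$,
\begin{equation}
|W^\vee(\theta)|\ge1-2\pi m\nr\theta\sum|W_s|\ge\frac34\qquad\text{if }\nr\theta\le\frac1{100m}. \label{peak}
\end{equation}
Assume $D(0)$, and let $\nr{\theta-k\omega}\le1/(100m)$ with $1\le k\le q$. For large $n$ and $l\ne k$, $|l|\le q$, we have $\nr{\theta-l\omega}\ge\nr{(k-l)\omega}/2$. So $\sum_{l\ne k}|W^\vee(\theta-l\omega)|=o(1)$ by \eqref{FW} and \eqref{dio}. Now \eqref{spec} gives, for large $n$,
\begin{equation}
\|L_n(e_0)\|^2\ge\frac m{8q}\max_{1\le k\le q}\int_{\nr{\theta-k\omega}\le1/(100m)}f(\theta)\dd\theta. \label{low}
\end{equation}
Let $n_j$ be the largest $n$ with $100m\le2^j$, and let $m_j,q_j$ be the corresponding values. For large $j$ we have $m_j\asymp2^j$ and $q_j-q_{j-1}\asymp q_j\asymp2^{\gamma j}$.

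\emph{Step 2: a Cantor set.} Take integers $b\ge1$ and $J$ large, with $b+\gamma J\le J$, and put $\ell(j)=b+\lfloor\gamma j\rfloor$. The increments of $\ell$ are $0$ or $1$. So there is a set $Z$ of positive integers with exactly $\ell(j)$ elements in $[1,j]$ for every $J\le j\le2J$. Let $E_j\subset\T$ consist of the points whose binary digits vanish at all places in $Z\cap[1,j]$. It has measure $2^{-\ell(j)}$, and it is a union of dyadic intervals of length $2^{-j}$. The probability density $\Phi=2^{\ell(2J)}1_{E_{2J}}$ gives mass $2^{\ell(j)-j}$ to each of these intervals.

If $(\omega,z)$ is uniform on $\T^2$, the points $k\omega+z$ are uniform and pairwise independent. The count
\[
\sum_{J<j\le2J}\ \sum_{q_{j-1}<k\le q_j}1\{k\omega+z\in E_j\}
\]
has mean at least $cJ2^{-b}$, and its variance does not exceed its mean. By Chebyshev's inequality and Fubini's theorem, we can fix $z$ so that the count vanishes on a set of $\omega$ of measure at most $C2^b/J$.

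Suppose that the count is positive and that $f\ge\epsilon\,\Phi(\cdot+z)$. Since $2^{-j}\le1/(100m_j)$, there is $j\in(J,2J]$ for which the right side of \eqref{low} at $n=n_j$ is at least
\begin{equation}
\frac{m_j}{8q_j}\,\epsilon\,2^{\ell(j)-j}\ge c\,\epsilon\,2^b. \label{hit}
\end{equation}

\emph{Step 3: the spectral density.} For $i\ge1$ apply Step 2 with $b=b_i$, $J_i=i^22^{b_i}$ and $\epsilon_i=i2^{-b_i}$, where the $b_i$ are large and strictly increasing. Put
\[
G_i(\theta)=\epsilon_i\{\Phi_i(\theta+z_i)+\Phi_i(-\theta+z_i)\},\qquad f=1+\sum_iG_i.
\]
The nonzero values of $G_i$ are $H_i$ or $2H_i$, where $H_i=i2^{\lfloor2\gamma J_i\rfloor}$. For fixed $i$, as $b_i\to\infty$,
\[
\epsilon_i\varphi(5H_i)=\epsilon_i\,o(J_i)=o(1).
\]
So we can choose the $b_i$ successively with $H_i\ge2H_{i-1}$ and $\epsilon_i\varphi(5H_i)\le2^{-i}$.

The support of $G_i$ has measure at most $2^{1-b_i}$, so almost every $\theta$ lies in finitely many supports. If $i$ is the last such index, then $f(\theta)\le5H_i\le5G_i(\theta)$. Therefore
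\[
\int f\varphi(f)\le\varphi(1)+10\sum_i\epsilon_i\varphi(5H_i)<\infty.
\]
In particular $f$ is integrable, and it is even. The Gaussian sequence with this density is a two-sided moving average of independent normal variables, so it satisfies $A3$.

The exceptional set at stage $i$ has measure $O(i^{-2})$. By the Borel--Cantelli lemma, \eqref{low} and \eqref{hit}, for almost every $\omega$ and all large $i$ there is $j>J_i$ with $\|L_{n_j}(e_0)\|^2\ge ci$. Since $\|L_n(e_0)\|^2=\frac m{2q}\mathrm{Var}\,\hat\beta(t,x)$ and the estimate is Gaussian, the theorem follows. $\Box$\\

We return to model \eqref{int}, with errors $e_{ij}=e_{(i-1)d+j}$ taken from one stationary sequence. The local linear estimate of \cite{cai,kim} is
\[
\hat\beta_j(t)=\sum_{i=1}^nW_i\Big(y_{ij}-\frac1d\sum_{l=1}^dy_{il}\Big).
\]
We let $d\to\infty$. The quantities $n$, $h$ and $j$, and the functions in \eqref{int}, may depend on $d$.

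\begin{thr}\label{integer}
Assume $A1$, and let $nh=d^\gamma$ with $\gamma>0$. Let $1<p\le\infty$.
\begin{itemize}
\item[\rm(a)] Let the errors have a spectral density $f\in L^p$. Assume either $A3$ with all powers of $T$ ergodic, or $\bar A3$. If $\gamma<\min(p-1,1)$, there is a set $\mathcal D$ of integers of density one, depending only on the errors and on $\gamma$, such that
\[
\sqrt{nh}\,\{\hat\beta_j(t)-\E\hat\beta_j(t)\}\to N(0,v_0\sigma^2)\qquad\text{as }d\to\infty\text{ in }\mathcal D.
\]
If the $\beta_j''$ are uniformly bounded and $nh^5\to0$, then $\E\hat\beta_j(t)$ may be replaced by $\beta_j(t)$.
\item[\rm(b)] If $\gamma>\min(p-1,1)$, there is a Gaussian sequence with spectral density in $L^p$ for which this convergence fails along every set of density one.
\end{itemize}
\end{thr}
\emph{Proof}. (a) We may assume $p\le2$. Let $p'=p/(p-1)$ and $m=d^\gamma$. We have
\[
\sqrt m\,\{\hat\beta_j(t)-\E\hat\beta_j(t)\}=Q_d(e_0)-\bar Q_d,
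\]
where
\[
Q_d(g)=\sqrt m\sum_iW_iU^{(i-1)d+j}g,\qquad\bar Q_d=\frac{\sqrt m}d\sum_{i,l}W_ie_{il}.
\]
As a sequence in $s=(i-1)d+l$, the weights $W_i/d$ have bounded absolute sum and total variation $O(1/(md))$. By H\"older's inequality and $\gamma<p-1$,
\[
\|\bar Q_d\|^2\le Cm\int\frac{f(\theta)\dd\theta}{(1+md\nr\theta)^2}\le Cm(md)^{-1/p'}\|f\|_p\to0.
\]

Let $g=e_0-g_B$. Its spectral density is in $L^p$, so its covariances $R(r)$ are in $\ell^{p'}$ by the Hausdorff--Young inequality. By \eqref{FW} and \eqref{poi},
\[
\|Q_d(g)\|^2\le C_K\int P_m(\theta d)\dd F_g(\theta)\le C_K\{\|g\|^2+2\rho_B(d)\},
\]
where $\rho_B(d)=\sum_{r\ge1}\exp(-r/d^\gamma)|R(rd)|$. Apply H\"older's inequality to the pairs $(d,r)$ with $d\le D$, with weights $\exp(-r/D^\gamma)$. These weights have total at most $D^{1+\gamma}$. Those with $rd=k$ have total at most $\tau(k)\exp(-k/D^{1+\gamma})\le C_\epsilon D^\epsilon$. Hence
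\[
\frac1D\sum_{d\le D}\rho_B(d)\le C_\epsilon D^{-1+(1+\gamma)/p+\epsilon}\to0
\]
for small $\epsilon$.

Next put $\rho_B'(d)=\int(1+d^\gamma\nr{\theta d})^{-2}\dd\nu_B(\theta)$. For irrational $\theta$, the Ces\`aro means in $d$ of the integrand tend to zero by equidistribution. Since $\nu_B$ has no rational atom, the Ces\`aro means of $\rho_B'$ tend to zero too. The same then holds for the nonnegative sequence $\sum_B2^{-B}\min\{1,\rho_B(d)+\rho_B'(d)\}$. So there is one set $\mathcal D$ of density one along which $\rho_B(d)+\rho_B'(d)\to0$ for every $B$.

The weights of $Q_d$ satisfy condition (i) of Lemma~\ref{approx} with $N=m$. The sum in (ii) vanishes once $d>|r|$. By \eqref{FW}, the integral in (iii) is at most $C\rho_B'(d)$. Thus, along $\mathcal D$,
\[
Q_d(g_B)\to N(0,v_0\|g_B\|^2),\qquad\limsup\|Q_d(e_0-g_B)\|\le C_K\|e_0-g_B\|.
\]
Letting $B\to\infty$ proves the convergence. The last assertion holds because $\E\hat\beta_j(t)=\sum W_i\beta_j(i/n)=\beta_j(t)+O(h^2)$.

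(b) By \eqref{spec},
\[
m\,\mathrm{Var}\,\hat\beta_j(t)=m\int|W^\vee(\theta d)|^2\Big|\chi(j\theta)-\frac1d\sum_{l=1}^d\chi(l\theta)\Big|^2f(\theta)\dd\theta.
\]
If $\gamma>p-1$, take $f(\theta)=\nr{\theta-1/2}^{-b}$ with $1/(1+\gamma)<b<1/p$. Let $d$ be even, and restrict the integral to $\nr{\theta-1/2}\le1/(100md)$. There the middle factor tends uniformly to one, and \eqref{peak} applies. Hence
\[
m\,\mathrm{Var}\,\hat\beta_j(t)\ge cm(md)^{b-1}=c\,d^{(1+\gamma)b-1}\to\infty
\]
along the even integers.

If $\gamma>1$, choose $1<\gamma'<\gamma$ and put $E=\bigcup_{d\ge d_0}\{\theta:\nr{\theta d}\le d^{-\gamma'}\}$. For large $d_0$ this set has measure at most $1/2$. Take $f=1+1_E$, so that $\sigma^2\le3/2$. Since $f$ is bounded, $\|\bar Q_d\|^2=O(1/d)$. The function $m|W^\vee(\theta d)|^2$ has integral $v_0+o(1)$, and by \eqref{FW} its integral outside $E$ is $O(d^{\gamma'-\gamma})$. Hence $m\,\mathrm{Var}\,\hat\beta_j(t)\to2v_0\ne v_0\sigma^2$.

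In both cases the estimate is Gaussian, so the convergence in (a) fails. $\Box$

\section{Conclusions}

For almost every known period, and a polynomially growing number of harmonics, pointwise inference on the seasonal effect needs no rate of dependence. Under the assumptions of Theorem~\ref{clt}(a), if also $h^2=o(\sqrt{q/(nh)})$, the interval
\[
\tilde\beta(t,x)\pm z\,\hat\sigma\sqrt{2qv_0/(nh)},
\]
with $z$ the usual normal quantile, has the nominal asymptotic level. No long-run variance has to be estimated. The linear estimate has the same property for spectral densities in $L\log L$, and the logarithm is exact. For large integer periods and spectral densities in $L^p$, the critical number of cycles in the smoothing window is $d^{\min(p-1,1)}$.

These results do not cover the trend, a prescribed fixed period, an estimated period or simultaneous bands. The boundary case $\gamma=\min(p-1,1)$ of Theorem~\ref{integer} is also not treated.

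\end{document}
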